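# Fixed-Time Nash Equilibrium Seeking Without Communication in Smooth Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct memoryless, time-invariant Nash equilibrium seeking dynamics that use no communication and reach the set of Nash equilibria exactly, from every initial condition, by a prescribed time. The result holds for every unconstrained game with $\mathcal C^2$ costs and a monotone pseudo-gradient, provided that an equilibrium exists within a known distance $R$ of the origin. The gain that enforces the deadline depends on the game only through $R$ and the number of players. No strong monotonicity, error bound, or Lipschitz constant is needed. Each player uses its own action, its own marginal cost, and the sign of the rate of change of that marginal cost. Without a bound such as $R$, no time-invariant dynamics without communication can meet one deadline in all monotone games. A bounded-speed version needs no prior information and settles in a time proportional to the initial distance. A model-free version, which uses only cost evaluations, keeps the prescribed deadline in the semi-global practical sense. The game-independent constants that we obtain grow very rapidly with the number of players.

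## I. Introduction

When several subsystems compete by adjusting their own actions, it is often necessary to know by what time they will reach a Nash equilibrium. This is hard to guarantee if the initial actions are arbitrary and the cost functions are unknown. Classical model-free Nash equilibrium seeking (NES) dynamics [1] converge only asymptotically, with transients that grow with the initial error.

Poveda, Krstić and Başar [2] addressed this problem by bringing fixed-time stability [3] to model-free NES. Their dynamics converge in the semi-global practical sense, with a settling time that is bounded uniformly in the initial conditions. The game must be strongly monotone, or have a potential satisfying a Polyak–Łojasiewicz inequality. The players exchange estimates over a connected graph, and prescribing the deadline requires a lower bound on the modulus $\kappa$ of the game. Later work has treated time-varying networks, decoupled flows and dynamic plants [4], [5], time-varying gains [6], [7], and min-max problems [8]. These results also rely on strong monotonicity or on related curvature or gradient-dominance conditions.

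For flows of the type used in [2], [4], [5], some such condition is unavoidable, since they have periodic orbits in the zero-sum game $J_1=-J_2=u_1u_2$. For games that are only monotone, NES dynamics with asymptotic guarantees are available [9], [10].

Bounds that depend only on the dimension are known in two neighboring settings. Gradient curves of convex functions, and more generally self-contracted curves, have length at most a dimensional constant times their diameter [11]–[14]. This fails for pseudo-gradient curves, which can spiral. Algorithms for chasing nested convex bodies [15], [16] also have bounded movement, but they are centralized and store a convex body.

In this paper, we show that fixed-time NES requires neither strong monotonicity nor communication. For unconstrained monotone games with $\mathcal C^2$ costs and at least one equilibrium, we prove the following.

1. If a bound $R$ on one equilibrium is known, then memoryless dynamics driven by the players' own marginal costs converge globally and exactly by a prescribed time. One tuning serves all such games with a given number of players (Theorem 1).
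2. With no prior information, players with bounded speed converge exactly in a time proportional to their initial distance from equilibrium, with a constant that is independent of the game (Theorem 2).
3. With cost evaluations only, the deadline of Theorem 1 holds in the semi-global practical sense of [2] (Theorem 3).
4. No time-invariant dynamics without communication can meet a single deadline for all values of $R$ (Theorem 4).

The feedback has the form of Levant's twisting controller [17], and it is a discontinuous relative of derivative-action gradient play [18]. Its dissipation inequality uses monotonicity as in the theory of stable games [19], [20]. That inequality alone does not give a game-independent deadline. We obtain the deadline from a geometric argument, by induction on the dimension.

Section II fixes the notation, and Section III states the dynamics and the results. Section IV contains the proofs, Section V works out an example, and Section VI concludes.

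## II. Notation and Definitions

We write $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$ for the usual norms on $\mathbb R^N$. For a nonempty closed set $\mathcal A$, we let $|u|_{\mathcal A}:=\min_{v\in\mathcal A}|u-v|_\infty$. The set-valued sign is $\operatorname{Sgn}(x):=\{x/|x|\}$ for $x\ne0$, and $\operatorname{Sgn}(0):=[-1,1]$. We also use
$$x_+:=\max\{x,0\},\qquad \operatorname{sat}(x):=\max\{-1,\min\{1,x\}\},\qquad \operatorname{dz}(x):=x-\operatorname{sat}(x).$$
Scalar functions act on vectors componentwise. A function $\alpha:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is of class $\mathcal K_\infty$ if it is continuous, strictly increasing, unbounded, and zero at zero.

A map $F:\mathbb R^N\to\mathbb R^N$ is *monotone* if $(F(u)-F(v))^\top(u-v)\ge0$ for all $u,v$. It is *$\kappa$-strongly monotone* if the left-hand side is at least $\kappa|u-v|_2^2$, with $\kappa>0$. The Jacobian of a $\mathcal C^1$ monotone map satisfies $v^\top DF(u)v\ge0$ for all $u,v$.

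A *solution* of a differential inclusion is a locally absolutely continuous function that satisfies the inclusion almost everywhere (a.e.). It is *complete* if its domain is $[0,\infty)$. A system is *forward complete* if a solution exists from every initial state and every solution extends to a complete one. We do not assume uniqueness, and our bounds apply to every solution.

## III. Fixed-Time Nash Equilibrium Seeking Dynamics

Consider $N$ players. Player $i$ chooses $u_i\in\mathbb R$ and has a cost $J_i:\mathbb R^N\to\mathbb R$. Its marginal cost is $G_i:=\partial J_i/\partial u_i$, and $G:=(G_1,\dots,G_N)$ is the pseudo-gradient.

**Assumption 1.** The costs are $\mathcal C^2$, the map $G$ is monotone, and $\mathcal N:=\{u:G(u)=0\}$ is nonempty. □

Monotonicity makes $J_i$ convex in $u_i$, so $\mathcal N$ is the set of Nash equilibria. Assumption 1 covers smooth strongly monotone games. It also covers smooth convex potential games and convex-concave zero-sum games that have an equilibrium. It does not cover the nonconvex potential games allowed in [2].

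### A. Nash Equilibrium Seeking Dynamics

Each player forms a signal $g_i(t):=F_i(u(t))$ from its own measurements, and updates its action by
$$\dot u_i\in-\frac k3\,\rho(g_i)\Big(2\operatorname{Sgn}(g_i)+\operatorname{Sgn}(\dot g_i)\Big),\tag{1}$$
where $k>0$ is a gain. We consider two designs. The *fixed-time design* has a parameter $R>0$ and is given by
$$F_i(u)=G_i(u)+b(u_i),\qquad b(x):=\operatorname{sign}(x)\Big(\frac{|x|}R-1\Big)_+^2,\qquad \rho(x)=\max\{1,|x|\}.\tag{2}$$
The *bounded-speed design* is
$$F_i(u)=G_i(u),\qquad \rho(x)=1.\tag{3}$$
In both designs a player moves against $g_i$, and it moves three times faster when $|g_i|$ is growing than when $|g_i|$ is shrinking.

The relation (1) is implicit, because $\dot g_i$ depends on $\dot u$. Existence of solutions is part of the theorems below. Section III-D gives an explicit implementation that differentiates no signal.

### B. Fixed-Time NES in Monotone Games

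The only prior information that we use is the following.

**Assumption 2.** The set $\mathcal A:=\mathcal N\cap[-R,R]^N$ is nonempty. □

**Theorem 1.** *For each $N$ there is a constant $K_N$ with the following property. Under Assumptions 1 and 2, the dynamics (1), (2) are forward complete, and:*

1. *There is $\alpha\in\mathcal K_\infty$, which may depend on the game, such that every solution satisfies $|u(t)|_{\mathcal A}\le\alpha(|u(0)|_{\mathcal A})$ for all $t\ge0$.*
2. *Every solution, from every $u(0)\in\mathbb R^N$, satisfies*
$$u(t)\in\mathcal A\qquad\text{for all }t\ge T^*:=K_NR/k.$$
3. *If $G$ is also $\kappa$-strongly monotone, then $u(t)\in\mathcal A$ for all*
$$t\ge\frac{cR}k\Big(N^{3/4}+\ln\Big(1+\frac1{\kappa R}\Big)\Big),$$
*where $c$ is an absolute constant.* □

Thus the gain $k=K_NR/T^*$ enforces any desired deadline $T^*$, simultaneously in all games that satisfy the two assumptions.

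**Remark 1.** The constant $K_N$ given by our proof is doubly exponential in $N\ln N$, so item 2 is mainly a qualitative result. Item 3 is a much smaller bound for the same dynamics, and the players need not know $\kappa$ for it to hold. It depends logarithmically on $1/\kappa$, whereas the bound of [2] for strongly monotone games is proportional to $1/\kappa$. If the equilibrium is not unique, a solution may keep moving inside $\mathcal A$ after it arrives. □

### C. NES at Bounded Speed

Under (3), we have $|\dot u_i|\le k$, and each player needs only two signs.

**Theorem 2.** *For each $N$ there is a constant $C_N$ with the following property. Under Assumption 1, the dynamics (1), (3) are forward complete, and every solution satisfies*
$$|u(t)|_{\mathcal N}\le\big(C_N|u(0)|_{\mathcal N}-kt\big)_+\qquad\text{for all }t\ge0.\qquad\square$$

In particular, independence of the game is not an effect of unbounded speeds. Our constant $C_N$ is triply exponential in $N\ln N$.

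**Remark 2.** The players in Theorem 2 need not agree on a gain. With gains $k_i>0$, the substitution $u_i=k_iv_i$ preserves monotonicity and gives unit gains. The settling time is then at most $C_N\max_i|u_i(0)-u_i^*|/k_i$, for any $u^*\in\mathcal N$. □

### D. Model-Free NES

Suppose now that player $i$ measures only $J_i(u)$. Let $\mu_i(t):=\sin(\omega_it/\varepsilon^9+\phi_i)$, where the $\omega_i>0$ are distinct and the phases $\phi_i$ are arbitrary. Each $\mu_i$ can be generated by a private linear oscillator. As in [1], [2], the player estimates its marginal cost by dithering:
$$u_i=\hat u_i+\varepsilon^3\mu_i,\qquad \varepsilon^3\dot x_i=-x_i+\frac2{\varepsilon^3}J_i(u)\mu_i,\qquad \hat g_i=x_i+b(\hat u_i).\tag{4}$$
Let $\Phi(x):=\int_0^x\rho(s)\,ds$ and $\hat h_i:=\Phi(\hat g_i)$. The nominal action is updated by
$$\dot{\hat u}_i=-\frac k3\rho(\hat g_i)\Big[2\operatorname{sat}\Big(\frac{\hat h_i}\varepsilon\Big)+\operatorname{sat}\Big(\frac{\hat h_i-p_i}\varepsilon\Big)\Big],\qquad \dot p_i=\operatorname{dz}\Big(\frac{\hat h_i-p_i}\varepsilon\Big).\tag{5}$$
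The state $p_i$ trails $\hat h_i$ like a mechanical backlash, so the sign of $\hat h_i-p_i$ records the trend of $\hat h_i$. System (4), (5) is a locally Lipschitz ordinary differential equation with one small parameter.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Take $b,\rho$ from (2) and $\alpha,T^*$ from Theorem 1. For each pair $\delta>\nu>0$ there is $\varepsilon^*>0$, which may depend on the game, with the following property. For every $\varepsilon\in(0,\varepsilon^*)$, every maximal solution of (4), (5) with $|\hat u(0)|_{\mathcal A},|x(0)|_\infty,|p(0)|_\infty\le\delta$ is complete and satisfies*
$$|u(t)|_{\mathcal A}\le\alpha(|\hat u(0)|_{\mathcal A})+\nu\quad\text{for }t\ge0,\qquad\quad |u(t)|_{\mathcal A}\le\nu\quad\text{for }t\ge T^*.\qquad\square$$

### E. Necessity of Prior Information

We finally ask whether other dynamics could dispense with Assumption 2. A *time-invariant rule without communication* for player $i$ consists of:

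- an arbitrary state space;
- an output map from that space onto $\mathbb R$, which gives the action;
- a family of admissible pairs of a state trajectory and an input signal, along which the action is continuous.

We require that admissibility be invariant under time shifts, and that a pair be admissible exactly when its restrictions to compact intervals are. In closed loop, the input of player $i$ is $(J_i(u(t)),G_i(u(t)))$, and a solution is a collection of admissible trajectories on a common interval starting at zero. This covers differential equations and inclusions of any order, including (1).

**Theorem 4.** *Let $N\ge2$ and $T>0$. There are no time-invariant rules without communication such that, in every game satisfying Assumption 1, the closed loop is forward complete and every complete solution satisfies $|u(T)|_{\mathcal N}\le1$.* □

**Remark 3.** A common clock removes this obstruction. Replace $k$ by $1/(T-t)$ in (1), (3). By Theorem 2 and a change of time, the actions reach $\mathcal N$ strictly before $T$. This holds for every $N$, every initial condition, and every game satisfying Assumption 1. □

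## IV. Stability and Convergence Analysis

The analysis proceeds in steps. Step 1 shows that the vector $g$ cannot turn without shrinking. Consequently, the trajectory splits into stages, and each stage crosses a hyperplane that approximately confines the later motion. Steps 3 and 4 show that, in finite dimensions, such stages cannot last long in a bounded region. Steps 5–8 prove the four theorems. Except when we deal with (5), we rescale time so that $k=1$.

### Step 0: Preliminary Estimates

In both designs, $F$ is $\mathcal C^1$ and monotone. For design (3), we write $\mathcal A:=\mathcal N$.

For design (2), fix $u^*\in\mathcal A$. Monotonicity of $G$ gives
$$F(u)^\top(u-u^*)\ge\sum_ib(u_i)(u_i-u_i^*).$$
Every term on the right is nonnegative, and it is positive if $|u_i|>R$. Hence $F^{-1}(0)=\mathcal A$ in this design too. If $d:=|u-u^*|_\infty$ is attained at index $i$, then $|u_i|\ge d-R$, and so $|F(u)|_1\,d\ge d\,(d/R-2)_+^2$. Therefore, under (2),
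$$|u-u^*|_\infty\le R\big(2+|F(u)|_1^{1/2}\big).\tag{6}$$

In both designs, the function $\Phi(x)=\int_0^x\rho$ satisfies
$$|x|\le|\Phi(x)|\le\rho(x)|x|,\qquad \rho(x)|x-y|\le4|\Phi(x)-\Phi(y)|.\tag{7}$$
The last inequality is clear if $\rho(x)=1$. Otherwise $\rho(x)=|x|$ and $\rho(s)\ge|s|$ for all $s$. The average of $|s|$ between $x$ and $y$ is at least $|x|/2$ if $|x-y|\le|x|$, and it is at least $|x-y|/4$ in every case. So this average is always at least $|x|/4$.

Along a solution of (1), we put $h:=\Phi(g)$ and $V:=|h|_1$.

### Step 1: Dissipation and Stages

**Lemma 1.** *Let $q:=0.99$. Along every solution of (1), $V$ is nonincreasing. Moreover, if $s\le t$ and $V(t)\ge qV(s)>0$, then*
$$g(t)^\top\big(u(s)-u(t)\big)\ge\tfrac14V(t)(t-s),\tag{8}$$
$$t-s\le4\,\frac{|g(t)|_1}{V(t)}\,|u(s)|_{\mathcal A}\le4|u(s)|_{\mathcal A}.\tag{9}$$

*Proof.* We have $\dot h_i=\rho(g_i)\dot g_i$, and $\dot g_i=0$ a.e. on the set where $g_i=0$. Multiplying (1) by $\dot g_i$ therefore gives
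$$-3\dot u_i\dot g_i=2\tfrac{d}{dt}|h_i|+|\dot h_i|\qquad\text{a.e.}$$
Since $\dot u^\top\dot g=\dot u^\top DF(u)\dot u\ge0$, summing over $i$ yields $2\dot V+|\dot h|_1\le0$. Thus $V$ is nonincreasing, and
$$|h(t)-h(\tau)|_1\le2\big(V(\tau)-V(t)\big)\qquad\text{for }\tau\le t.$$
By (1) and (7), we also have $|\dot u_i|\le\rho(g_i)$ and $g^\top\dot u\le-V/3$. Hence, for a.e. $\tau\in[s,t]$,
$$\begin{aligned}
g(t)^\top\dot u(\tau)&\le-\tfrac13V(\tau)+\sum_i\rho(g_i(\tau))\,|g_i(t)-g_i(\tau)|\\
&\le-\tfrac13V(\tau)+8\big(V(\tau)-V(t)\big)\le\Big(\frac{23}{3q}-8\Big)V(t)\le-\tfrac14V(t).
\end{aligned}$$
Integration gives (8). To obtain (9), add to (8) the inequality $g(t)^\top(u(t)-u^*)\ge0$, where $u^*\in\mathcal A$ is nearest to $u(s)$, and use $|g|_1\le V$. ∎

Consider a complete solution with $V(0)>0$. Let $t_j$ be the first time at which $V=q^jV(0)$. By (9), every $t_j$ is finite. We call $[t_{j-1},t_j]$ the $j$th *stage* and denote its length by $\tau_j$. If $t_\infty:=\lim_jt_j$ is finite, then $V=0$ from $t_\infty$ on, so $u(t)\in\mathcal A$ for all $t\ge t_\infty$. If $V(0)=0$, the solution never leaves $\mathcal A$.

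### Step 2: Regularization and Existence

The next lemma gives existence of solutions and also justifies (5). Its lower semicontinuity argument is of the kind used for doubly nonlinear evolution equations [21].

**Lemma 2.** *Fix $\tau>0$, and let $\varepsilon\to0$ along a sequence. Let $(\hat u^\varepsilon,p^\varepsilon)$ solve (5) on $[0,\tau]$ with a continuous input $\hat g^\varepsilon$. Suppose that $\hat u^\varepsilon$, $\hat g^\varepsilon$ and $p^\varepsilon(0)$ are uniformly bounded, and that*
$$|\hat g^\varepsilon(t)-F(\hat u^\varepsilon(t))|_\infty\le\varepsilon^2\qquad\text{for }t\in[\varepsilon,\tau].$$
*Then a subsequence of $\hat u^\varepsilon$ converges uniformly to a solution of (1).*

*Proof.* The functions $\hat u^\varepsilon$, $g^\varepsilon:=F(\hat u^\varepsilon)$ and $h^\varepsilon:=\Phi(g^\varepsilon)$ are uniformly Lipschitz. The functions $p^\varepsilon$ are uniformly bounded, since $p_i$ only moves toward $\hat h_i$. Define
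$$y^\varepsilon:=(h^\varepsilon-p^\varepsilon)/\varepsilon,\qquad \sigma^\varepsilon:=\operatorname{sat}(h^\varepsilon/\varepsilon),\qquad \zeta^\varepsilon:=\operatorname{sat}(y^\varepsilon).$$
On $[\varepsilon,\tau]$, we have
$$\dot{\hat u}_i^\varepsilon=-\tfrac k3\rho(g_i^\varepsilon)(2\sigma_i^\varepsilon+\zeta_i^\varepsilon)+O(\varepsilon),\qquad \dot p^\varepsilon=\operatorname{dz}(y^\varepsilon)+O(\varepsilon).\tag{10}$$
In particular, $\varepsilon\dot y^\varepsilon=-y^\varepsilon+O(1)$, with $y^\varepsilon(\varepsilon)=O(1/\varepsilon)$. So $y^\varepsilon$ is uniformly bounded on $[\tau_0,\tau]$ for each fixed $\tau_0>0$.

Pass to a subsequence along which $\hat u^\varepsilon\to u$ uniformly and $(\dot{\hat u}^\varepsilon,\sigma^\varepsilon,\zeta^\varepsilon)\rightharpoonup(\dot u,\sigma,\zeta)$ weakly in $L^2$. With $g=F(u)$ and $h=\Phi(g)$, we obtain a.e.
$$\dot u_i=-\tfrac k3\rho(g_i)(2\sigma_i+\zeta_i),\qquad\sigma_i\in\operatorname{Sgn}(g_i),\qquad|\zeta_i|\le1.$$
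It remains to show that $\zeta_i\in\operatorname{Sgn}(\dot g_i)$.

All integrals and increments $[\,\cdot\,]$ below are taken over $[\tau_0,\tau]$. Let $H(y):=\int_0^y\operatorname{sat}$, so that $0\le|y|-H(y)\le1/2$. Then
$$\int\sigma_i^\varepsilon\dot h_i^\varepsilon=\big[\varepsilon H(h_i^\varepsilon/\varepsilon)\big]\longrightarrow\big[|h_i|\big]=\int\sigma_i\dot h_i.$$
Since $\operatorname{sat}(y)\operatorname{dz}(y)=|\operatorname{dz}(y)|$, we also have
$$\int\zeta_i^\varepsilon\dot h_i^\varepsilon=\big[\varepsilon H(y_i^\varepsilon)\big]+\int\zeta_i^\varepsilon\dot p_i^\varepsilon=\int|\dot p_i^\varepsilon|+O(\varepsilon).$$
The lower limit of this expression is at least $\int|\dot h_i|$, because $p^\varepsilon\to h$ uniformly on $[\tau_0,\tau]$ and total variation is lower semicontinuous.

On the other hand, (10) gives
$$\int(2\sigma^\varepsilon+\zeta^\varepsilon)^\top\dot h^\varepsilon=-\frac3k\int(\dot{\hat u}^\varepsilon)^\top DF(\hat u^\varepsilon)\,\dot{\hat u}^\varepsilon+O(\varepsilon).$$
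Here $DF(\hat u^\varepsilon)\to DF(u)$ uniformly, and the nonnegative quadratic form $v\mapsto\int v^\top DF(u)v$ is weakly lower semicontinuous on $L^2$. So the upper limit is at most
$$-\frac3k\int\dot u^\top DF(u)\dot u=\int(2\sigma+\zeta)^\top\dot h.$$
Comparing the two limits gives $\int|\dot h|_1\le\int\zeta^\top\dot h$. Since $|\zeta_i|\le1$ and $\tau_0$ is arbitrary, $\zeta_i\in\operatorname{Sgn}(\dot h_i)=\operatorname{Sgn}(\dot g_i)$ a.e. ∎

Now solve (5) with $\hat g=F(\hat u)$, $p(0)=0$, and any given $\hat u(0)$. On a time interval independent of $\varepsilon$, the actions stay within distance one of $\hat u(0)$. Lemma 2 then gives a local solution of (1). Solutions can be concatenated, and each has bounded speed because $|g|_1\le V\le V(0)$. Thus (1) is forward complete in both designs.

### Step 3: A Geometric Lemma

Suppose that each point of a sequence is separated from all later points by a margin proportional to its own step. The next lemma shows that one of the separating hyperplanes cuts off some point by a margin proportional to the total length.

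**Lemma 3.** *For each $N$ and $\gamma_0\in(0,1]$ there is $\gamma\in(0,1]$ with the following property. Let $y_1,\dots,y_n\in\mathbb R^N$ and $\ell_1,\dots,\ell_n>0$. Let $f_1,\dots,f_n$ be affine functions with $|\nabla f_j|_2=1$. Suppose that*
$$|y_{j+1}-y_j|_2\le\tfrac12(\ell_j+\ell_{j+1}),\qquad f_j(y_j)\ge\gamma_0\ell_j,\qquad f_j(y_l)\le0\ \text{ for }l>j.$$
*Then $\max_{i,j}f_j(y_i)\ge\gamma\sum_j\ell_j$.*

*Proof.* Put $e_j:=\nabla f_j$. For an interval $I$ of indices, define
$$\ell(I):=\sum_{j\in I}\ell_j,\qquad D(I):=\max_{i,j\in I}f_j(y_i),\qquad D(\emptyset):=0.$$
The polygonal path through the points of $I$ has length at most $\ell(I)$.

Call $I$ *$d$-flat* if all the $e_j$, $j\in I$, lie within Euclidean distance $\eta_d$ of one $d$-dimensional subspace. We construct $\eta_d>0$ and $\gamma_d\in(0,\gamma_0]$, by induction on $d$, such that
$$D(I)\ge\gamma_d\,\ell(I)\qquad\text{for every $d$-flat }I.$$
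Every interval is $N$-flat, so this proves the lemma. For $d=0$, take $\eta_0=1/2$. Then only the empty interval is $0$-flat.

For $d\ge1$, write $\beta:=\gamma_{d-1}$ and $\eta:=\eta_{d-1}$, and set
$$\chi:=\Big(\frac{\beta\eta}{32d}\Big)^d,\qquad \eta_d:=\frac{\beta\chi}{64}\le\frac\eta2,\qquad\gamma_d:=\frac{\beta\chi}{32}\le\frac\beta2.$$
Let $I$ be $d$-flat with respect to a subspace $W$, and let $\Pi$ be the orthogonal projection onto $W$.

Starting from the left, repeatedly remove from $I$ the shortest initial interval that is not $(d-1)$-flat. Call the removed intervals *pieces*. What remains is $(d-1)$-flat. If the remainder carries at least half of $\ell(I)$, then $D(I)\ge\beta\ell(I)/2$, and we are done. So assume that the pieces carry at least half.

*Each piece gives many separating directions.* Let $P$ be a piece. Either its last index carries at least half of $\ell(P)$, or the $(d-1)$-flat interval before that index does. In both cases, there are $j_0\in P$ and a point $y_P\in\{y_i:i\in P\}$ with
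$$f_{j_0}(y_P)\ge\beta\ell(P)/2.$$
Since $P$ is not $(d-1)$-flat, we can successively choose $j_1,\dots,j_d\in P$ so that $e_{j_r}$ is at distance more than $\eta$ from the span of $\Pi e_{j_1},\dots,\Pi e_{j_{r-1}}$. Then $\Pi e_{j_r}$ is at distance at least $\eta/2$ from that span. Consider the functions
$$\varphi=f_{j_0}+\sum_{r=1}^d\theta_rf_{j_r},\qquad0\le\theta_r\le\frac\beta{4d}.\tag{11}$$
Their projected gradients $\Pi\nabla\varphi$ fill a parallelepiped $E_P$ of $d$-dimensional volume at least $(\beta\eta/(8d))^d$. It lies in the ball of radius $2$ in $W$. Since $f_j(y_P)\ge-\ell(P)$ for every $j\in P$, each function (11) satisfies
$$\varphi(y_P)\ge\beta\ell(P)/4,\qquad\varphi\le0\ \text{ at all points of later pieces}.\tag{12}$$

*Many pieces share one direction.* The ball of radius $2$ in $W$ has volume at most $4^d$. Averaging $\sum_P\ell(P)\mathbf 1_{E_P}$ over this ball, we find a vector $w$ and pieces $P_1,\dots,P_s$, listed from left to right, such that
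$$w\in E_{P_r}\ \text{ for all }r,\qquad\sum_r\ell(P_r)\ge\chi\,\ell(I)/2.$$
For each $r$, let $\varphi_r$ be a function (11) of the piece $P_r$ with $\Pi\nabla\varphi_r=w$, and write $v_r:=y_{P_r}$. Then $|\nabla\varphi_r-w|_2\le2\eta_d$. By (12), for $r<s$,
$$\begin{aligned}
\varphi_s(v_r)-\varphi_s(v_{r+1})&\ge\varphi_r(v_r)-\varphi_r(v_{r+1})-4\eta_d|v_r-v_{r+1}|_2\\
&\ge\tfrac\beta4\ell(P_r)-4\eta_d|v_r-v_{r+1}|_2.
\end{aligned}$$
Sum these inequalities and add $\varphi_s(v_s)\ge\beta\ell(P_s)/4$. This gives
$$\varphi_s(v_1)\ge\Big(\frac{\beta\chi}8-4\eta_d\Big)\ell(I)=\frac{\beta\chi}{16}\,\ell(I).$$
The coefficients in (11) are nonnegative and sum to at most $2$. Hence $\varphi_s(v_1)\le2D(I)$, and $D(I)\ge\gamma_d\ell(I)$. ∎

### Step 4: Application to the Trajectories

Consider a complete solution with $V(0)>0$ along which $\rho(g_i)\equiv1$ for every $i$. This always holds under (3), and it holds under (2) if $V(0)\le1$. Then $V=|g|_1$ and $|\dot u|_\infty\le1$.

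Put $z_j:=u(t_j)$ and $n_j:=g(t_j)/V(t_j)$, so that $|n_j|_1=1$. By (8),
$$n_j^\top(z_{j-1}-z_j)\ge\tau_j/4.\tag{13}$$
Monotonicity gives $g(t_j)^\top(v-z_j)\le F(v)^\top(v-z_j)$ for every $v$. Therefore,
$$n_j^\top(z_l-z_j)\le q^{\,l-j}(t_l-t_j)\quad\text{for }l\ge j,\qquad\quad n_j^\top(u^*-z_j)\le0\quad\text{for }u^*\in\mathcal A.\tag{14}$$

**Lemma 4.** *There is $\gamma\in(0,1]$, depending only on $N$, with the following property. For every such solution and every $K\ge1$, there are indices $i,j\le K$ with*
$$n_j^\top(z_i-z_j)\ge\gamma\,t_K.$$

*Proof.* We group the stages into blocks so as to absorb the error in (14). Let $\lambda:=q^{-1/2}$ and $\Lambda:=\lambda/(\lambda-1)$. Fix an integer $m$ with $\lambda^m\ge8\Lambda$.

Let $a\le K$ be the first stage not yet assigned to a block. Choose $j\in\{a,\dots,K\}$ maximizing $\lambda^{-j}\tau_j$. The next block consists of the stages $a,\dots,\min\{j+m,K\}$. By the choice of $j$, we have $\tau_l\le\lambda^{l-j}\tau_j$ for $a\le l\le K$. Hence
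$$t_l-t_{a-1}\le\Lambda\lambda^{l-j}\tau_j\qquad\text{for }a\le l\le K.\tag{15}$$
In particular, the duration $\Delta$ of the block is at most $\Lambda\lambda^m\tau_j$. Associate with the block
$$y:=z_{j-1},\qquad\ell:=2\sqrt N\,\Delta,\qquad f(v):=\frac{n_j^\top(v-z_j)-\tau_j/8}{|n_j|_2}.$$

We check the three hypotheses of Lemma 3. First, each point $y$ is visited during its own block, and $|\dot u|_2\le\sqrt N$. This gives the required bound on the distance between consecutive points.

Second, (13) and $|n_j|_2\le1$ give $f(y)\ge\tau_j/8\ge\gamma_0\ell$, with $\gamma_0:=(16\sqrt N\Lambda\lambda^m)^{-1}$.

Third, the point of any later block is some $z_l$ with $j+m\le l\le K$. By (14) and (15),
$$n_j^\top(z_l-z_j)\le\Lambda(q\lambda)^{l-j}\tau_j\le\Lambda\lambda^{-m}\tau_j\le\tau_j/8,$$
so $f(z_l)\le0$.

The weights $\ell$ sum to $2\sqrt N\,t_K$. By Lemma 3, one of the functions $f$ is at least $2\gamma\sqrt N\,t_K$ at one of the points $y$. Since $|n_j|_2\ge N^{-1/2}$, the claim follows. ∎

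### Step 5: Proof of Theorem 1

The function $u\mapsto|\Phi(F(u))|_1$ is continuous and vanishes exactly on the compact set $\mathcal A$. It is radially unbounded by (6) and (7). It therefore lies between $\alpha_1(|u|_{\mathcal A})$ and $\alpha_2(|u|_{\mathcal A})$ for some $\alpha_1,\alpha_2\in\mathcal K_\infty$. Since $V$ is nonincreasing, item 1 holds with $\alpha=\alpha_1^{-1}\circ\alpha_2$.

Under (2), we have $|\Phi(x)|\ge x^2/2$, and so $|g|_1\le\sqrt{2NV}$. Consider a stage that starts at a value $V=v\ge1$. By (6) and (9), its length is at most
$$4\sqrt{\frac{2N}{qv}}\cdot3R(2Nv)^{1/4}=12\,q^{-1/2}(2N)^{3/4}R\,v^{-1/4}.$$
The values $v$ form a geometric sequence. Hence all these stages together last at most $c_1N^{3/4}R$, where $c_1$ is an absolute constant. This bound does not depend on the initial condition.

Restart the time at the end of these stages, so that $0<V(0)<1$. By (6), the trajectory now stays within distance $3R$ of a fixed $u^*\in\mathcal A$. Lemma 4 gives $\gamma t_K\le6R$ for every $K$. This proves item 2, with
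$$K_N:=c_1N^{3/4}+6/\gamma.$$

If $G$ is $\kappa$-strongly monotone, then so is $F$, and $|u|_{\mathcal A}\le|g|_2/\kappa\le V/\kappa$. By (9), the stages after the restart last at most
$$4\sum_{j\ge0}\min\Big\{3R,\frac{q^j}\kappa\Big\}\le c_2R\Big(1+\ln\Big(1+\frac1{\kappa R}\Big)\Big),$$
where $c_2$ is an absolute constant. This proves item 3. ∎

### Step 6: Proof of Theorem 2

Under (3), we have no a priori bound on the trajectory. We show that it can visit only a bounded number of scales.

Translate the coordinates so that a point of $\mathcal N$ nearest to $u(0)$ is the origin. We may assume that $r:=|u(0)|_\infty>0$. Put $s_j:=r+t_j$. Then $|z_j|_\infty\le s_j$, and (9) gives $s_{j+1}\le5s_j$.

Take $\gamma$ from Lemma 4. Choose an integer $m$ with $q^m\le\gamma/40$, and set $M:=40\cdot5^m/\gamma$. For each integer $a\ge1$, let $K(a)$ be the first index with $s_{K(a)}\ge M^ar$, if there is one. Then $s_{K(a)}\le5M^ar$ and $t_{K(a)}\ge M^ar/2$.

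Lemma 4 provides indices $i(a),j(a)\le K(a)$. By (14), we have $n_{j(a)}^\top z_{j(a)}\ge0$. Therefore,
$$n_{j(a)}^\top z_{i(a)}\ge\tfrac\gamma2M^ar.\tag{16}$$
Suppose that $K(a')$ also exists, with $a'>a$. By (16),
$$s_{i(a')}\ge|z_{i(a')}|_\infty\ge\tfrac\gamma2M^{a'}r\ge5^ms_{K(a)}.$$
It follows that $i(a')\ge K(a)+m\ge j(a)+m$. By (14),
$$n_{j(a)}^\top z_{i(a')}\le|z_{j(a)}|_\infty+q^mt_{i(a')}\le5M^ar+\tfrac\gamma8M^{a'}r\le\tfrac\gamma4M^{a'}r.\tag{17}$$

The points $\xi_a:=z_{i(a)}/(M^ar)$ lie in $[-5,5]^N$. By (16) and (17), they satisfy $|\xi_a-\xi_{a'}|_\infty\ge\gamma/4$. There are at most $A:=(1+40/\gamma)^N$ such points. Hence $t_K<M^{A+1}r$ for every $K$.

With $C_N:=M^{A+1}$, we conclude that $u(t)\in\mathcal N$ for all $t\ge C_Nr$. Since $|\dot u|_\infty\le1$, the stated bound follows. ∎

### Step 7: Proof of Theorem 3

Define
$$U:=\{u:|u|_{\mathcal A}\le\alpha(\delta)+1\},\qquad B:=\max_U|G|_\infty,\qquad\Omega:=U\times\{x:|x|_\infty\le\delta+3B+1\}.$$
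While $(\hat u,x)\in\Omega$, the signals $\hat g$, $\hat h$ and $\dot{\hat u}$ are bounded independently of $\varepsilon$. Choose $\bar p\ge\delta$ that bounds $|\hat h|_\infty$ on $\Omega$. The inequality $|p|_\infty\le\bar p$ is then preserved. Let $S$ be the set of states with
$$|\hat u|_{\mathcal A}\le\delta,\qquad|x|_\infty\le\delta+B,\qquad|p|_\infty\le\bar p.$$
All estimates below are uniform over initial states in $S$ and over the phases.

*The estimator.* On $\Omega$, Taylor's formula gives
$$\frac2{\varepsilon^3}J_i(u)\mu_i=G_i(\hat u)+\frac2{\varepsilon^3}J_i(\hat u)\mu_i+\sum_j\frac{\partial J_i}{\partial u_j}(\hat u)\big(2\mu_i\mu_j-\mathbf 1_{i=j}\big)+O(\varepsilon^3).$$
Since the frequencies are distinct, the signals $\mu_i$ and $2\mu_i\mu_j-\mathbf 1_{i=j}$ have primitives of size $O(\varepsilon^9)$. Their coefficients, and the time derivatives of these coefficients, are $O(\varepsilon^{-3})$. After convolution with the filter kernel $\varepsilon^{-3}e^{-t/\varepsilon^3}$, one integration by parts shows that these terms contribute $O(\varepsilon^3)$. Also, $\frac d{dt}G(\hat u)=O(1)$. Thus, until the first exit from $\Omega$,
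$$|x(t)-G(\hat u(t))|_\infty\le(\delta+2B)e^{-t/\varepsilon^3}+O(\varepsilon^3).\tag{18}$$
For small $\varepsilon$, this shows that $x$ cannot cause the exit. It also shows that $|\hat g-F(\hat u)|_\infty\le\varepsilon^2$ for $t\ge\varepsilon$.

*A finite horizon.* We claim that, for all small $\varepsilon$, every solution from $S$ keeps $(\hat u,x)$ in $\Omega$ on $[0,2T^*]$ and satisfies
$$|\hat u(t)|_{\mathcal A}\le\alpha(|\hat u(0)|_{\mathcal A})+\tfrac\nu2\ \text{ on }[0,2T^*],\qquad|\hat u(t)|_{\mathcal A}\le\tfrac\nu2\ \text{ on }[T^*,2T^*].\tag{19}$$
Otherwise, take counterexamples along a sequence $\varepsilon\to0$. Stop each one at $\tau_\varepsilon$, the smaller of $2T^*$ and its exit time from $\Omega$. The speeds are bounded and $\alpha(\delta)\ge\delta$. So, along a subsequence, $\tau_\varepsilon\to\tau>0$ and the stopped paths $\hat u^\varepsilon$ converge uniformly.

By Lemma 2, applied on each $[0,\tau']$ with $\tau'<\tau$, the limit solves (1) on $[0,\tau]$. By Theorem 1, it stays within distance $\alpha(\delta)$ of $\mathcal A$, and hence in the interior of $U$. Thus $\tau_\varepsilon=2T^*$ for small $\varepsilon$. Theorem 1, uniform convergence, and the continuity of $\alpha$ then give (19), a contradiction.

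*Iteration.* By (18) and (19), the state at time $T^*$ is again in $S$ when $\varepsilon$ is small. Applying the claim at $T^*,2T^*,\dots$ proves completeness and gives $|\hat u(t)|_{\mathcal A}\le\nu/2$ for all $t\ge T^*$. Finally, $|u-\hat u|_\infty\le\varepsilon^3\le\nu/2$ for small $\varepsilon$. ∎

### Step 8: Proof of Theorem 4

Suppose that such rules exist. Let
$$v(x):=-(1-x)_+^3,\qquad w(x):=-\frac1{1+e^x}.$$
Choose a smooth function $\psi$ with $|\psi|\le1$, $|\psi'|\le1$, $\psi(0)=0$, and $\psi=1$ on $[2,\infty)$. We consider games with $J_i=u_i^2/2$ for $i\ne2$ and $J_2=\int_0^{u_2}G_2(u_1,x)\,dx$, where
$$\begin{aligned}
\Gamma_n:&\quad G_2=v(u_2)+w(u_2)+(u_2-n)_+^3,\qquad n=2,3,\dots,\\
\Gamma_*:&\quad G_2=v(u_2)+\psi(u_1)^2w(u_2).
\end{aligned}$$

Each game $\Gamma_n$ is decoupled and satisfies Assumption 1. Its unique equilibrium has $u_2>n$.

The game $\Gamma_*$ has the equilibrium $(0,1,0,\dots,0)$. The symmetric part of its Jacobian is positive semidefinite if
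$$\psi(u_1)^2\psi'(u_1)^2w(u_2)^2\le v'(u_2)+\psi(u_1)^2w'(u_2).$$
For $u_2\ge0$, this holds because $w^2\le w'$. For $u_2\le0$, it holds because $v'\ge3$ and the left-hand side is at most $1$. So $\Gamma_*$ also satisfies Assumption 1.

Take a complete solution in $\Gamma_2$ with $u_1(0)=3$ and $u_2(0)=0$. The deadline forces $u_2$ to reach $1$ at a first time $s_1\le T$. On $[0,s_1]$, this is also a solution in $\Gamma_3$. Extend it to a complete solution in $\Gamma_3$. Then $u_2$ reaches $2$ at a first time $s_2\le T$.

Continuing in this way gives times $s_n\uparrow s_\infty\le T$ and admissible trajectories on $[0,s_\infty)$ with $u_2(s_n)=n$. Throughout this interval, player 2 receives the marginal cost $v(u_2)+w(u_2)$ and the corresponding cost.

Choose $\eta\in(0,s_1)$ such that $u_1\ge2$ on $[0,\eta]$. Keep the trajectories of the players $i\ne2$ on $[0,\eta)$. For player 2, use its trajectory on $[s_\infty-\eta,s_\infty)$, shifted to start at zero. Since $\psi(u_1)=1$ on $[0,\eta)$, every player receives exactly the input that $\Gamma_*$ produces. We have thus constructed a solution in $\Gamma_*$ whose action $u_2$ is unbounded on $[0,\eta)$. This contradicts forward completeness. ∎

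## V. Illustrative Example

Consider the zero-sum game $J_1=-J_2=u_1u_2$. Its pseudo-gradient is $G(u)=(u_2,-u_1)$, and its only equilibrium is the origin.

The reduced dynamics of [2] are a scalar multiple of $-G$, so they conserve $|u|_2$. A decoupled flow $\dot u_i=-\phi(G_i)$, with $\phi$ continuous, odd and strictly increasing, conserves $\sum_i\int_0^{G_i}\phi$. Neither converges.

The dynamics (1), (3) with $k=1$ can be solved exactly. In the open first quadrant, $|G_1|$ grows and $|G_2|$ shrinks, so $\dot u=(-1,\tfrac13)$. The actions therefore move from $(r,0)$ to $(0,r/3)$ in time $r$. The same happens, after a rotation, in each later quadrant. The equilibrium is reached at time
$$r\big(1+\tfrac13+\tfrac19+\cdots\big)=\tfrac32r.$$

Now add $\kappa u_i^2/2$ to the cost of each player $i$, which makes the game $\kappa$-strongly monotone. The pseudo-gradient curve from $(r,0)$ is a logarithmic spiral of Euclidean length $r\sqrt{1+\kappa^2}/\kappa$. Players who follow it with $|\dot u_i|\le1$ need a time of at least $r/(\sqrt2\kappa)$, whatever normalization they use. By Theorem 2, the dynamics (1), (3) obey the same speed limit and arrive by time $C_2r$ for every $\kappa\ge0$.

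## VI. Conclusions

In smooth unconstrained monotone games, players who measure their own marginal costs and know a bound on one equilibrium can reach the equilibrium set exactly by a prescribed time. They need no communication and no further information about the game. With cost evaluations alone, the same deadline holds in the semi-global practical sense. Without any prior bound, time-invariant rules without communication cannot meet a universal deadline, although a settling time proportional to the initial distance remains achievable at bounded speed.

It remains open whether some dynamics without communication can achieve the bound of Theorem 2 with a constant that is polynomial in $N$. Extensions to constrained action sets and to players with their own dynamics are also open.
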